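# Bootstrapping with Votes: A Threshold at 2/π

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much independence is needed for disagreement to bound the error of a voting rule. We consider two labels, non-abstaining rules, and a view consisting of $n$ binary attributes. We assume that any $k$ of these attributes are jointly independent of the other view, given the label. The answer changes abruptly at $k/n=2/\pi$. At any fixed ratio below $2/\pi$, a balanced vote can disagree with the other view exponentially rarely and still be independent of the label. At any fixed ratio above it, the disagreement bound holds up to a polynomial factor. As a consequence, $2/\pi$ is the optimal degree constant in Sherstov's theorem on the hardest halfspace.

## 1 Overview

Agreement-based bootstrapping looks for two classifiers, built on different views of the data, that rarely disagree on unlabeled instances. Its justification is the *disagreement bound* of (Dasgupta et al., 2001), stated in simplified form as theorem 2 of (Abney, 2002). If two nontrivial rules are independent given the label, then their disagreement bounds their error, up to exchanging the labels.

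Abney observes that the proof needs only *rule independence*, which concerns one pair of rules and not the entire views. His Greedy Agreement Algorithm then assembles atomic rules, one at a time, into long votes. This raises a question. Independence for short rules involves only low-order statistics of a view, but the bound is applied to a rule that may consult all of it. For how long a rule must independence be assumed before the bound carries over to every vote?

Earlier relaxations limit the strength of the dependence. They include Abney's weak rule dependence, expansion (Balcan et al., 2004), and the weak dependence of (Blum and Mitchell, 2017). Here independence is exact, and what is limited is the number $k$ of attributes that a rule consults. Attributes within a view may be arbitrarily dependent, so results on fooling halfspaces with bounded independence (Diakonikolas et al., 2010) do not apply.

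I answer the question in two steps. First, I show that the factor lost in the disagreement bound is determined by how well polynomials of degree $k$ approximate the rule. This step uses the duality between approximate degree and bounded indistinguishability (Bogdanov et al., 2016).

Second, I locate the degree at which votes, that is, halfspaces, become approximable. The strongest earlier lower bound that I know is that of (Sherstov, 2013; Sherstov, 2021), which follows (Paturi, 1992) and (Beigel, 1994). It gives a $\pm1$-valued halfspace that polynomials of degree $cn$ cannot approximate to within $1-2^{-\Omega(n)}$, for some small constant $c>0$. I show that every $c<2/\pi$ is attainable and that no $c>2/\pi$ is. The lower bound is probabilistic, whereas Sherstov's later construction is explicit.

The constant exceeds $1/2$, although almost every Boolean function is well approximated at degree $n/2+o(n)$ (O'Donnell and Servedio, 2008). In this respect the hardest votes need more independence than a random rule does.

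## 2 Problem Setting and Notation

An instance has a label $Y\in\{-1,+1\}$ and two views. The first view is a vector $x\in\{-1,+1\}^n$ recording the presence or absence of $n$ attributes. The second view is arbitrary. Rules take values $\pm1$ and do not abstain. For a rule $F$ of the first view and a rule $G$ of the second, we write

$$\delta=\Pr[F\ne G],\qquad \mu=\min_v\Pr[F=v],$$

$$\operatorname{err}(F)=\min\{\Pr[F\neq Y],\ \Pr[-F\ne Y]\}.$$

The disagreement bound says that, under rule independence, $\mu>\delta$ implies $\operatorname{err}(F)\le\delta$.

A *vote* is a rule $F(x)=\operatorname{sign}u(x)$, where the tally

$$u(x)=w_0+w_1x_1+\dots+w_nx_n$$

has integer coefficients and is never zero. Its *weight* is $W=\sum_{j=0}^n|w_j|$. These are Abney's voting lists, with default votes permitted and no ties, and $W$ is the length of the list up to a constant factor. Every vote has a representation of weight $2^{O(n\log n)}$ (Muroga et al., 1961).

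Polynomials are real and multilinear, and $\|p\|_\infty$ is the maximum of $|p|$ on the cube. The *advantage* of degree $k$ on a rule $F$ is

$$\gamma_k(F)=1-\min_{\deg p\le k}\|F-p\|_\infty .$$

Always $\gamma_n(F)=1$. For a vote and $k\ge1$, the choice $p=u/W$ gives $\gamma_k(F)\ge1/W$.

Call a real function $\psi$ on the cube a *$k$-witness* if $\sum_x|\psi(x)|=1$ and $\sum_x\psi(x)p(x)=0$ for every $p$ of degree at most $k$. By linear programming duality, if $\gamma_k(F)<1$ then some $k$-witness satisfies

$$\sum_x\psi(x)F(x)=1-\gamma_k(F).\tag{1}$$

Finally, $\mathrm E_x$ denotes expectation under the uniform distribution on the cube, and $C$ denotes absolute constants.

## 3 Independence of Short Rules

**Definition 1** *A rule $G$ of the second view satisfies* order-$k$ independence *if, for every set $S$ of at most $k$ attributes, $(x_j)_{j\in S}$ and $G$ are independent given $Y$. A problem satisfies order-$k$ independence if every rule of its second view does.*

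Equivalently, rule independence holds between $G$ and every rule that consults at most $k$ attributes. For a problem, order-$n$ independence is view independence.

**Definition 2** *The* loss factor *$K(n,k)$ is the infimum of the numbers $K$ with the following property. In every problem, for every vote $F$ and every $G$ satisfying order-$k$ independence, $\mu>K\delta$ implies $\operatorname{err}(F)\le K\delta$.*

The disagreement bound says that $K(n,n)\le 1$. Our main result is the following.

**Theorem 1** *Fix $\eta>0$. For all sufficiently large $n$ and $1\le k\le n$:*

$$K(n,k)\ge e^{\eta^2n/65}\quad\text{if } k\le(2/\pi-\eta)n,$$

$$K(n,k)\le n^{11/\eta}\quad\text{if } k\ge(2/\pi+\eta)n.$$

Section 4 reduces the theorem to a statement about $\gamma_k$. Section 5 supplies the main tool, and sections 6 and 7 prove the two halves.

## 4 Short Rules and Bootstrapping

**Theorem 2** *Let $F$ be any rule of the first view, and suppose $\gamma=\gamma_k(F)>0$.*

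*(a) If $G$ satisfies order-$k$ independence and $\mu>\delta/\gamma$, then $\operatorname{err}(F)\le\delta/\gamma$.*

*(b) If $\gamma<1$, there is a problem satisfying order-$k$ independence, whose second view is a single unbiased bit $G$, in which $\delta=\gamma/2$, $\mu\ge(1-\gamma)/2$ and $\operatorname{err}(F)=1/2$.*

For (a) we follow Abney in bounding minority probabilities. Condition on $Y=y$. Let $\delta_y$ be the disagreement in this class, and let $m_y\le1/2$ be the probability of the less likely value of $F$. We claim that $m_y\le\delta_y/\gamma$. This is clear if $G$ is constant on the class. Otherwise put

$$a=\Pr[F=-1\mid G=+1],\qquad b=\Pr[F=+1\mid G=-1].$$

A polynomial of degree $k$ has the same expectation given $G=+1$ as given $G=-1$. So the two conditional expectations of $F$ differ by at most $2(1-\gamma)$, which says that $a+b\ge\gamma$.

Negating both rules if necessary, assume $g=\Pr[G=+1]\le1/2$. We have $\delta_y=ga+(1-g)b$. If $b\ge a$, then $\delta_y\ge\gamma/2\ge\gamma m_y$. If $a>b$, then $a\geq\gamma/2$ and $\delta_y\ge g\gamma$, so

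$$m_y\le\Pr[F=+1]=\delta_y+g(1-2a)\le\delta_y+g(1-\gamma)\le\delta_y/\gamma .$$

This proves the claim.

Averaging over classes, $F$ takes its minority value with probability at most $\delta/\gamma<\mu$. Hence the minority value cannot be the same in both classes. The event in question is therefore the error event of $F$ or of $-F$, which proves (a).

For (b), take $\psi$ as in (1). It is orthogonal to constants, so $\psi=(D_{+1}-D_{-1})/2$ for two probability distributions. These have the same marginals on any $k$ attributes. Draw $G$ uniformly, draw $x$ from $D_G$, and let $Y$ be an independent fair bit. Order-$k$ independence holds, and $\mathrm E[FG]=1-\gamma$. Thus $\delta=\gamma/2$ and $\mu\ge1/2-\delta$, while $F$ is independent of $Y$. This proves (b).

It follows that

$$\max_F\frac1{\gamma_k(F)}-1\ \le\ K(n,k)\ \le\ \max_F\frac1{\gamma_k(F)},\tag{2}$$

where $F$ ranges over votes.

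The failure in (b) does not depend on the label being unpredictable. Add to each view a copy of $Y$, flipped independently with probability $1/100$. Order-$k$ independence still holds, and each view now contains an atomic rule that is 99% accurate. The two copies are independent of the original views, and they take each pair of values with probability at least $1/102$.

Consider any pair of rules for the enlarged views, with disagreement $\delta'$. The first rule changes its prediction when its copy of $Y$ is flipped with probability at most $102\delta'$, because one of the two predictions must then disagree with the second rule. Its error is therefore at least $1/2-102\delta'$. So when $\gamma$ is small, *every* pair that agrees as well as $(F,G)$ does is close to chance.

## 5 The Degree of a Wave

For $\theta\in\mathbb R^n$, define the *wave* $e_\theta$ and its *cost* $s(\theta)$ by

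$$e_\theta(x)=\exp\Big(i\sum_j\theta_jx_j\Big),\qquad s(\theta)=\sum_j|\sin\theta_j| .$$

The Fourier weight of a wave is concentrated near degree $\sum_j\sin^2\theta_j$. For uniform approximation, however, the relevant degree is the larger quantity $s(\theta)$. This is the source of the constant $2/\pi$, which is the mean of $|\sin|$.

The two lemmas below use the maximum principle, as do the polynomial inequalities of (Eskenazis and Ivanisvili, 2020). An analogous threshold in one variable occurs for polynomials with a prescribed multiple zero (Lachance et al., 1979).

Adding $\pi$ to $\theta_j$ negates the wave, and negating $\theta_j$ amounts to negating $x_j$. So in both proofs we may assume $\theta_j\in[0,\pi/2]$. We write $s_j=\sin\theta_j$ and $s=s(\theta)$.

**Lemma 1** *If $\deg p\le k\le s$ and $\|p\|_\infty\le1$, then*

$$|\mathrm E_x[p\,e_\theta]|\le\exp\!\Big(-\frac{(s-k)^2}{2n}\Big).$$

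Put $A_j=\sqrt{(1+s_j)/2}$ and $B_j=\sqrt{(1-s_j)/2}$, so that $2A_jB_j=\cos\theta_j$. For complex $\lambda\neq0$, define

$$h_j(\lambda,x_j)=\cos\theta_j+ix_j\Big(A_j^2\lambda-\frac{B_j^2}{\lambda}\Big)=\frac{ix_j}{\lambda}\,(A_j\lambda-ix_jB_j)^2 .$$

The first form shows that $h_j(1,x_j)=e^{i\theta_jx_j}$. The second form and the parallelogram law show that, when $|\lambda|=e^{-\tau}$,

$$\mathrm E_x|h_j|=A_j^2e^{-\tau}+B_j^2e^{\tau}\le e^{-\tau s_j+\tau^2/2}.$$

The inequality is Hoeffding's lemma for a random sign of mean $s_j$.

Now let $\Phi(\lambda)=\mathrm E_x[p(x)\prod_jh_j(\lambda,x_j)]$. Since $p$ has degree at most $k$, no power of $\lambda$ above $k$ occurs in $\Phi$. So $\lambda^{-k}\Phi(\lambda)$ is a polynomial in $1/\lambda$. For $\tau\ge0$, the maximum principle on $|\lambda|\ge e^{-\tau}$ gives

$$|\Phi(1)|\le\exp(k\tau-s\tau+n\tau^2/2).$$

Taking $\tau=(s-k)/n$ proves the lemma.

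**Lemma 2** *If $\psi$ is a $k$-witness and $s\le k\le n$, then*

$$\Big|\sum_x\psi(x)e_\theta(x)\Big|\le\exp\!\Big(-\frac{(k-s)^2}{64n}\Big).$$

We may assume $s<k$. Put $a_j=\tan(\pi/4-\theta_j/2)\in[0,1]$, so that

$$\frac{2a_j}{1+a_j^2}=\cos\theta_j,\qquad\frac{1-a_j^2}{1+a_j^2}=s_j .$$

Define

$$f_j(\lambda,x_j)=\frac{a_j+ix_j\lambda}{1+ix_ja_j\lambda},\qquad\Psi(\lambda)=\sum_x\psi(x)\prod_jf_j(\lambda,x_j),$$

with $f_j=1$ if $a_j=1$. These functions are analytic near the closed unit disk and in the half-plane $\operatorname{Re}\lambda>0$. Direct calculation gives $f_j(1,x_j)=e^{i\theta_jx_j}$ and

$$|f_j|^2=1+\frac{(1-a_j^2)(|\lambda|^2-1)}{|1+ix_ja_j\lambda|^2}.\tag{3}$$

We bound $\Psi$ on both sides of the unit circle.

*Inside the disk*, (3) gives $|\Psi|\le1$. Write $f_j$ as an affine function of $x_j$. Its slope vanishes at $\lambda=0$, because $f_j(0,x_j)=a_j$. The witness annihilates every monomial of degree at most $k$, so $\Psi$ vanishes to order at least $k$ at zero. By Schwarz's lemma, $|\Psi(\lambda)|\le|\lambda|^k$.

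*Outside the disk*, let $\tau=(k-s)/(10n)\le1/10$, and let $\lambda=e^{t+i\phi}$ with $0\le t\le\tau$ and $|\phi|\le\tau$. The denominator in (3) is at least

$$(1+a_j^2|\lambda|^2)(1-|\sin\phi|)\ge(1+a_j^2)(1-\tau).$$

Hence

$$\ln|f_j|\le\frac{s_j(e^{2t}-1)}{2(1-\tau)}\le\frac{s_jt}{(1-2\tau)(1-\tau)}\le s_jt(1+5\tau).$$

It follows that

$$\ln|\lambda^{-k}\Psi(\lambda)|\le t(s+5\tau n-k)=-t(k-s)/2 .$$

The function $\ln|e^{-k\zeta}\Psi(e^\zeta)|$ is subharmonic on $|\zeta|\le\tau$, so its value at zero is at most its average over the circle $|\zeta|=\tau$. On the left half of the circle it is at most zero. On the right half it is at most $-(k-s)\operatorname{Re}\zeta/2$. The positive part of $\operatorname{Re}\zeta$ has average $\tau/\pi$, so

$$\ln|\Psi(1)|\le-\frac{(k-s)^2}{20\pi n}.$$

Since $20\pi<64$, the lemma follows.

## 8-free outline of what remains

A function of the tally is a superposition of the waves $e_{\alpha w}$, where $w=(w_1,\dots,w_n)$ and $\alpha$ is a real frequency. Section 6 chooses $w$ so that nearly all of these waves cost about $2n/\pi$. Section 7 shows that, for any $w$, enough of them cost little more than that.

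## 6 The Insufficiency of Short Rules

**Theorem 3** *Let $0<\eta<2/\pi$ and $k\le(2/\pi-\eta)n$. For every integer $M$ with $1\le M\le e^{\eta^2n/64}$, there is a vote $F$ of weight at most $5n^2M$ with*

$$\gamma_k(F)\le\frac{Cn}{\eta^2M}.$$

As in (Sherstov, 2013), we use random coefficients and a test supported mainly near the decision boundary. The test function is

$$\nu(v)=ve^{-v^2/2}=\mathrm E_g[g\sin(gv)],$$

where $g$ is a standard normal variable. It has the same sign as $v$.

Suppose $\|F-p\|_\infty=1-\gamma$, where $\gamma=\gamma_k(F)$ and $\deg p\le k$. Then $pF\ge\gamma$ everywhere and $\|p\|_\infty\le2$. Therefore

$$\gamma\;\mathrm E_x|\nu(u/n)|\ \le\ \mathrm E_x[p\,\nu(u/n)]\ \le\ 2\,\mathrm E_g\big[\,|g|\,R(gw/n)\big],\tag{4}$$

where $R(\theta)\le1$ is the maximum of $|\mathrm E_x[q\,e_\theta]|$ over polynomials $q$ with $\deg q\le k$ and $\|q\|_\infty\le1$. The right side does not depend on $w_0$. We choose $w$ to make it small, and then choose $w_0$ to make the left side large.

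Draw $w_1,\dots,w_n$ independently and uniformly from $\{1,\dots,nM\}$, and fix $g\ne0$. The mean of $|\sin(gw_j/n)|$ is a Riemann sum, with step $|g|/n$, for the average of $|\sin|$ over $[0,|g|M]$. Hence it is at least

$$\frac2\pi-\frac{2}{|g|M}-\frac{|g|}{2n}.$$

This is at least $2/\pi-\eta/2$ when $8/(\eta M)\le|g|\le\eta n/2$. For such $g$, Hoeffding's inequality gives $s(gw/n)\ge(2/\pi-3\eta/4)n$ except with probability $e^{-\eta^2n/8}$. Lemma 1 then gives

$$\mathrm E_wR(gw/n)\le2e^{-\eta^2n/32}.$$

For the other values of $g$ we use $R\le1$. The small values contribute at most $64/(\eta M)^2$ to $\mathrm E_g[|g|R]$, and the large values contribute at most $e^{-\eta^2n^2/8}$. Since $e^{-\eta^2n/32}\le M^{-2}$, there is a choice of $w$ for which

$$\mathrm E_g\big[\,|g|\,R(gw/n)\big]\le\frac{67}{\eta^2M^2}.\tag{5}$$

Fix this $w$. Let $w_0$ range over the integers with $|w_0|\le4n^2M$ whose parity is opposite to that of $\sum_{j\ge1}w_j$. There are at most $5n^2M$ of them, and each makes the tally odd, hence nonzero.

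For each $x$, as $w_0$ varies, the tally takes every odd value in $[n,3n]$. There are at least $n$ such values, and at each of them $\nu(u/n)\ge1/31$. By averaging, some $w_0$ satisfies

$$\mathrm E_x|\nu(u/n)|\ge\frac1{155\,nM}.\tag{6}$$

The resulting vote has weight at most $5n^2M$. Substituting (5) and (6) into (4) proves the theorem.

Taking $M=\lfloor e^{\eta^2n/64}\rfloor$ and applying (2) gives the first half of theorem 1.

Exponentially long lists are not needed for the bound to fail. Fix an integer $d\geq3$, and take $M=n^d$ and $\eta=8\sqrt{d\ln n/n}$. Theorems 2 and 3 give a vote of weight $5n^{d+2}$ or less that is independent of the label and has disagreement $O(n^{2-d})$. Yet rule independence holds exactly for every rule consulting at most $2n/\pi-8\sqrt{dn\ln n}$ attributes.

## 7 Recovering the Bound

**Theorem 4** *Let $0<\eta<1$ and $(2/\pi+\eta)n\le k\le n$. Every vote $F$ of weight $W$ satisfies*

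$$\gamma_k(F)\ \ge\ \Big(\frac{\eta^2}{C\ln 2W}\Big)^{10/\eta}-e^{-\eta^2n/256}.$$

Write $\gamma=\gamma_k(F)$ and $\beta=e^{-\eta^2n/256}$. We may assume $\gamma<1$. Let $\psi$ be the witness in (1). The points at which $\psi$ and $u$ have opposite signs then carry total mass $\gamma/2$ under $|\psi|$. Define

$$I(\alpha)=\sum_x\psi(x)\sin(\alpha u(x)),\qquad T(\alpha)=\sum_x|\psi(x)|\min\{1,\alpha|u(x)|\}.$$

The quantity $T(\alpha)$ measures, roughly, the mass on instances decided by a margin of at least $1/\alpha$. It is nondecreasing, and $T(c\alpha)\le cT(\alpha)$ for $c\ge1$. Since $1\le|u|\le W$ and $\gamma\geq1/W$,

$$T(W^{-2})\le\gamma,\qquad T(\eta/8)\ge\eta/8 .\tag{7}$$

We show that $T$ cannot grow this much unless $\gamma$ is large.

Call a frequency $\alpha$ *cheap* if $s(\alpha w)\le(2/\pi+\eta/2)n$. By lemma 2, $|I(\alpha)|\le\beta$ at every cheap frequency. Put $\Lambda=4+8\ln W$.

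**Lemma 3** *Let $\ell\ge W^{-2}$ and $0<A\le1$. Suppose that every closed subinterval of $[0,A]$ of length $\ell$ contains a cheap frequency. Then*

$$T(A)\le\Lambda\,(T(\ell)+\gamma+\beta).$$

This is immediate if $A\le\ell$, so assume $A>\ell$. Each $\alpha\in[\ell,A]$ is within $\ell$ of a cheap frequency. Moving the frequency by at most $\ell$ changes $\sin(\alpha u)$ by at most $\min\{2,\ell|u|\}$. Hence

$$|I(\alpha)|\le\beta+2T(\ell).$$

The sine integral $\operatorname{Si}(t)=\int_0^t(\sin v)/v\,dv$ is odd, and for $t\geq0$ it lies between $\frac12\min\{1,t\}$ and $2\min\{1,t\}$. Allowing for the mass of the wrong sign, we obtain

$$\begin{aligned}\tfrac12T(A)-2\gamma&\le\sum_x\psi(x)\operatorname{Si}(Au(x))\\&=\sum_x\psi(x)\operatorname{Si}(\ell u(x))+\int_\ell^AI(\alpha)\,\frac{d\alpha}\alpha\\&\le2T(\ell)+2\ln W\cdot(\beta+2T(\ell)).\end{aligned}$$

Rearranging proves the lemma.

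It remains to find cheap frequencies. The coefficients may lie on very different scales, so we treat them in groups. Order the attributes so that $|w_1|\ge\dots\ge|w_n|$, and set $w_j=0$ for $j>n$. Put $h=\lfloor\eta n/8\rfloor+1$, and for $r\ge1$ define

$$v_r=\max\{1,|w_{rh}|\},\qquad A_r=\frac{\eta}{8v_r}.$$

Let $J$ be the first index with $v_J=1$. Then $J\le\lceil8/\eta\rceil\le9/\eta$ and $A_J=\eta/8$.

Define $A_0=\ell_0=W^{-2}$, and for $1\le r<J$ let

$$\ell_r=\frac8{\eta v_r}=\frac{64}{\eta^2}A_r .$$

Every $\ell_r$ is at least $W^{-2}$. For $0\le r<J$, consider any subinterval of $[0,A_{r+1}]$ of length $\ell_r$. We average $|\sin(\alpha w_j)|$ over it, in three cases.

- If $j\le rh$, then $|w_j|\ge v_r$. The average of $|\sin|$ over an interval of length $L$ is at most $2/\pi+2/L$. Here $L\ge\ell_rv_r=8/\eta$, so the average is at most $2/\pi+\eta/4$. This case is empty when $r=0$.
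- If $rh<j<(r+1)h$, the average is at most 1. There are at most $\eta n/8$ such indices.
- If $j\ge(r+1)h$, then $|\alpha w_j|\le A_{r+1}v_{r+1}=\eta/8$, so the average is at most $\eta/8$.

Summing over $j$, the average cost is at most $(2/\pi+\eta/2)n$. The subinterval therefore contains a cheap frequency, and lemma 3 gives

$$T(A_{r+1})\le\Lambda\Big(\frac{64}{\eta^2}\,T(A_r)+\gamma+\beta\Big).$$

By induction from the first inequality in (7), $T(A_r)\le(65\Lambda/\eta^2)^r(\gamma+\beta)$. The second inequality in (7) now yields

$$\gamma+\beta\ \ge\ \frac\eta8\Big(\frac{\eta^2}{65\Lambda}\Big)^{9/\eta}\ \ge\ \Big(\frac{\eta^2}{65\Lambda}\Big)^{10/\eta},$$

which proves theorem 4.

Every vote has a representation with $\ln 2W=O(n\log n)$. So for fixed $\eta$ and large $n$, every vote has $\gamma_k(F)\ge n^{-11/\eta}$. With (2), this completes the proof of theorem 1. For votes of polynomial weight, the loss is only $(\log n)^{O(1/\eta)}$.

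Theorems 3 and 4 also give the statement about halfspaces announced in section 1.

**Theorem 5** *Fix $0<c<1$. If $c<2/\pi$, there are halfspaces on $n$ bits that no polynomial of degree at most $cn$ approximates to within $1-2^{-\Omega(n)}$. If $c>2/\pi$, then for large $n$ every halfspace on $n$ bits is approximated to within $1-n^{-O(1)}$ by a polynomial of degree at most $cn$.*

## 8 Conclusion

We have located the amount of rule independence needed to justify agreement for non-abstaining binary votes over $n$ binary attributes. If independence is assumed only for rules that consult a fixed fraction of the attributes below $2/\pi$, almost perfect agreement can be entirely spurious. If the fraction is above $2/\pi$, disagreement bounds error up to a polynomial factor.

The examples concern the agreement criterion itself. They do not show that a particular greedy search will reach the spurious pair. We also leave open whether the polynomial factor above the threshold can be replaced by a constant depending only on $\eta$.
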